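# Deep thermalization without replicas: GUE evolution at Bessel zeros and the $2k\to k$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why should one vanishing trace make every moment of a projected ensemble Haar random? Ghosh, Mirani, Quek and Xu found that this happens when a state evolves under a Gaussian Unitary Ensemble (GUE) Hamiltonian for a time with $J_1(2t)/t=0$, in the limit of a large measured subsystem. Their derivation uses Weingarten calculus and a continuation to negative replica number. We give a short rigorous proof that uses neither: at these times the evolved vector is close in norm to a Haar-random vector, and projected moments are Lipschitz in that vector. The argument applies to every conjugation-invariant evolution with small normalized trace and gives explicit finite-size bounds. We also give short proofs that a sufficiently accurate global $2k$-design typically projects to an approximate $k$-design, for suitably large subsystems, and that a $(2k-1)$-design need not. One claimed extension, to eigenbases drawn from diamond-norm approximate $4$-designs, is false, and we give a counterexample.

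---

Measuring one part of a pure quantum state leaves the other part in a random pure state. The distribution of that state is the *projected ensemble*, and a system *deeply thermalizes* when its moments approach those of the Haar measure [2, 3]. Ghosh, Mirani, Quek and Xu [1] asked how much global randomness this takes. Their central result is that a single GUE evolution for a suitable constant time is enough. They compare it with two results on what a global design alone can guarantee.

The technical obstacle is normalization: the $k$-th projected moment has Born probabilities in its denominators. For GUE dynamics, Ref. [1] replaces the exponent $1-k$ by a number of replicas, following Ref. [4]. It then classifies the permutations in a Weingarten expansion and continues the answer to negative replica number. The continuation is not justified there, and we know of no other earlier derivation.

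Here we show that no moment expansion is needed: **at a zero of $J_1(2t)/t$, a fixed initial state evolves into a vector that is close to Haar random before any measurement is made.** Theorems 1–3 below have the same numbers as in Ref. [1] and imply the statements there. We use no lemma from that paper.

*a. Upper bound: a hidden rotation defeats order $2k-1$.* Ref. [1] builds an exact $(2k-1)$-design that fails to project to a $k$-design, using orthogonal polynomials and a hidden sign. We keep its idea of a hidden variable shared by all outcomes. When that variable is a Haar-random rotation, any $(k-1)$-design that is not a $k$-design will do.

*b. Lower bound: Hölder's inequality handles order $2k$.* The proofs of the $2k\to k$ guarantee in Refs. [1, 5] replace the projected moment by a polynomial surrogate, as in Ref. [2], and estimate two separate errors. We bound the distance to Haar pointwise, in terms of one polynomial, and take one expectation.

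*c. Global chaos needs only the survival amplitude.* By symmetry, a GUE-evolved state is a multiple of the initial state plus a uniformly oriented orthogonal vector. The first coefficient is controlled by the normalized trace of the evolution. The semicircle law is therefore the only spectral input needed for the limit theorem.

The ingredients have precedents. Projected ensembles of Haar states were treated in Refs. [2, 6]. Continuity bounds for projected moments appear in Refs. [2, 7]. Vinayak and Žnidarič [8] described the reduced density matrix under random Hamiltonian evolution by a noncentral Wishart ensemble, a related "initial state plus noise" picture. The formula for the mean survival probability is standard (see, e.g., Ref. [9]). Our contribution is to connect these through a coupling. We prove the versions that we use.

*d. The spectrum can be changed, but an approximate $4$-design eigenbasis is not enough.* The same coupling gives the spectral and finite-size extensions in Theorem 4 of Ref. [1]. The remaining extension fails as formalized there.

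**Our setup** — Let $\mathcal H_A$ and $\mathcal H_B$ have dimensions $N_A=2^{n_A}\ge2$ and $N_B=2^{n_B}$, and put $N=N_AN_B$. Write a unit vector as
$$
|\Phi\rangle=\sum_z\sqrt{q_z}\,|\Phi_z\rangle_A|z\rangle_B ,
$$
where each $\Phi_z$ is a unit vector, chosen arbitrarily if $q_z=0$. For an integer $k\ge1$, define
$$
\rho^{(k)}(\Phi)=\sum_zq_z\,|\Phi_z\rangle\langle\Phi_z|^{\otimes k},
\qquad
\delta_k(\Phi)=\big\|\rho^{(k)}(\Phi)-\rho^{(k)}_{\rm Haar}\big\|_1 .
$$
Here $\|\cdot\|_p$ is the Schatten norm. The operator $\rho^{(k)}_{\rm Haar}$ is the maximally mixed state on the symmetric subspace of $\mathcal H_A^{\otimes k}$, whose dimension is
$$
s=\binom{N_A+k-1}{k},\qquad k\le s\le N_A^k .
$$
An ensemble is an $\varepsilon$-approximate $k$-design if its $k$-th moment is within $\varepsilon$ of the Haar moment in trace norm. For the projected ensemble $\{q_z,\Phi_z\}$, this means $\delta_k(\Phi)\le\varepsilon$.

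A GUE matrix $G$ on $\mathcal H_{AB}$ has density proportional to $e^{-N\operatorname{tr}G^2/2}$. The initial state $\phi$ is any deterministic unit vector, and may depend on $N$. A random unitary $V$ is *conjugation invariant* if $WVW^\dagger$ has the same law as $V$ for every fixed unitary $W$. We write $\tau=\operatorname{tr}V/N$.

**Order $2k-1$ is not enough** — We begin with the obstruction for generic designs.

**Theorem 1.** *For every $k\ge1$ and $N_A\ge2$ there is $\varepsilon=\varepsilon(N_A,k)>0$ such that, for every $N_B$, some exact state $(2k-1)$-design on $\mathcal H_{AB}$ satisfies*
$$
\Pr[\delta_k(\Phi)\ge\varepsilon]\ge1-\frac{2s}{\varepsilon^2N_B}.
$$

The proof is in SM F. We draw the projected states independently from a $(k-1)$-design and rotate them all by the same random unitary. Among $2k-1$ copies, at most one outcome occurs $k$ or more times, and the rotation makes that one state Haar distributed.

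**Order $2k$ is enough** — One more moment gives a positive result.

**Theorem 2.** *If $\Phi$ is drawn from an $\varepsilon'$-approximate state $2k$-design on $\mathcal H_{AB}$, then*
$$
\mathbb E\,\delta_k(\Phi)^2\le4\left(\frac{2k^2}{N_A}+\frac{s}{N_B}+sN_B^{2k-2}\varepsilon'\right).
$$
*In particular, suppose that $n_B>(k+1)n_A$ and $\varepsilon'=\mathcal O(N_B^{-2k}N_A^{-1})$. Then, for $\alpha\in(0,\frac12)$, we have $\delta_k(\Phi)<k/N_A^\alpha$ with probability $1-\mathcal O(N_A^{2\alpha-1})$.*

This failure bound is the square of the one in Ref. [1]. The proof is in SM E. It bounds the fidelity between $\rho^{(k)}(\Phi)$ and $\rho^{(k)}_{\rm Haar}$ using the frame potential of the unnormalized projected states, which is an observable on $2k$ copies of $\Phi$.

**GUE evolution deeply thermalizes at the Bessel zeros** — We now come to the main theorem.

**Theorem 3.** *Fix $N_A$ and a time $t\neq0$ with $J_1(2t)/t=0$. For any initial states $\phi$ and every fixed $k$,*
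$$
\lim_{N_B\to\infty}\mathbb E_G\,\delta_k(e^{-iGt}\phi)^2=0 .
$$
*Thus the projected ensemble of a single sample converges in probability to an exact $k$-design, for every $k$. The first positive such time is the constant $t\approx1.916$.*

The complete proof is in SM A and B. It has three steps:

1. For a Haar vector $\Psi$, the moment $\rho^{(k)}(\Psi)$ is a weighted average of independent terms, so $\mathbb E\,\delta_k(\Psi)^2\le2s/N_B$.
2. The map $\Phi\mapsto\rho^{(k)}(\Phi)$ is $2\sqrt k$-Lipschitz in every dimension.
3. For conjugation-invariant $V$, there is a Haar vector $\Psi$ with $\mathbb E\|V\phi-\Psi\|^2\le2\,\mathbb E|\tau|^2+4/N$.

For $V=e^{-iGt}$, the semicircle law gives $\tau\to J_1(2t)/t$, and the theorem follows.

**The same argument covers other spectra and finite systems** — All three steps hold at finite size.

**Theorem 4.** *The following hold for all $N_A\ge2$, $N_B$, $k$ and $\phi$.*

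1. *General spectra: if $V$ is conjugation invariant, then*
$$
\mathbb E\,\delta_k(V\phi)^2\le16k\,\mathbb E|\tau|^2+\frac{20s}{N_B}.
$$
*For fixed $N_A$ and $k$, this tends to zero as $N_B\to\infty$ whenever $\tau\to0$ in probability.*

2. *Finite size: for GUE evolution and every $t\ne0$,*
$$
\mathbb E\,\delta_k(e^{-iGt}\phi)^2\le32k\left(\frac{J_1(2t)}t\right)^2+\frac{44s}{N_B}.
$$
*If $J_1(2t)/t=0$ and $N_B>N_A^{k+3}$, then $\delta_k\le1/N_A$ with probability at least $1-44/N_A$.*

3. *The global state: if $J_1(2t)/t=0$, the ensemble $e^{-iGt}\phi$ is a $\sqrt{40k/N}$-approximate state $k$-design on $\mathcal H_{AB}$.*

The first two parts imply items 1 and 3 of Theorem 4 in Ref. [1]. Part 2 also makes the convergence in Theorem 3 almost sure. The proofs are in SM B and D.

Item 2 of that theorem, formalized in Appendix D of Ref. [1], concerns $V=UDU^\dagger$ with $\operatorname{tr}D=0$. It allows $U$ to be any unitary $4$-design with diamond-norm error $\epsilon/N_A^{k+4}$. It concludes that $\delta_k=\mathcal O(1/N_A)$ with probability $1-\mathcal O(1/N_A)$ as $N_B\to\infty$. The following example, proved in SM C, contradicts this.

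**Proposition 5.** *There are a unitary $4$-design $U$ with diamond-norm error $\mathcal O(N^{-1/2})$, a traceless diagonal unitary $D$, and a state $\phi$ such that $\delta_k(UDU^\dagger\phi)\ge1$ for every sample and every $k$.*

**Discussion** — The proof explains why only the first trace moment matters. For a conjugation-invariant evolution, the survival amplitude is the only memory of the initial state. Once it is small, the whole state is nearly Haar random.

This bears on the reading of Theorem 3 as design boosting. By Theorem 4(3), the global states at the Bessel zeros already form approximate designs of every order $k\ll N$. The measurement turns this randomness over $G$ into randomness over outcomes for a single $G$. It does not have to raise the order of the state design.

That statement concerns a fixed input state, and we make no claim that $e^{-iGt}$ is a unitary design. Proposition 5 also does not address exact $4$-designs or stronger notions of approximation.

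---

# Supplemental Materials

Appendices A and B prove the main theorem. The later appendices prove the other results.

## Appendix A: Facts about Haar vectors and projected moments

A Haar vector $\Psi$ is a normalized standard complex Gaussian vector. The blocks of a Gaussian vector are independent, and each has a uniform direction independent of its length. Hence the projected states $\Psi_z$ are independent Haar vectors on $\mathcal H_A$, independent of the weights $q=(q_z)$. We call these weights the *Haar weights*. Each is $\mathrm{Beta}(N_A,N-N_A)$ distributed, so
$$
\mathbb E\,q_z^j=\prod_{i=0}^{j-1}\frac{N_A+i}{N+i}. \tag{A1}
$$

**Lemma 6 (Averaging).** *Let $q$ be the Haar weights. Independently of $q$, draw independent unit vectors $\Psi_z\in\mathcal H_A$ from a law $\nu$ with $k$-th moment $\rho_\nu^{(k)}$. Then $\Psi=\sum_z\sqrt{q_z}\,|\Psi_z\rangle|z\rangle$ satisfies*
$$
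\mathbb E\big\|\rho^{(k)}(\Psi)-\rho_\nu^{(k)}\big\|_1^2\le\frac{2s}{N_B}.
$$
*In particular, $\mathbb E\,\delta_k(\Psi)^2\le2s/N_B$ for a Haar vector $\Psi$.*

*Proof.* The operators $R_z=|\Psi_z\rangle\langle\Psi_z|^{\otimes k}-\rho_\nu^{(k)}$ are independent and centered, and $\mathbb E\|R_z\|_2^2=1-\|\rho_\nu^{(k)}\|_2^2\le1$. They are supported on the symmetric subspace, where $\|\cdot\|_1^2\le s\|\cdot\|_2^2$. Therefore
$$
\mathbb E\Big\|\sum_zq_zR_z\Big\|_1^2\le s\sum_z\mathbb E\,q_z^2=s\,\frac{N_A+1}{N+1}\le\frac{2s}{N_B}.\qquad\square
$$

**Lemma 7 (Continuity).** *For all unit vectors $\Phi,\Psi\in\mathcal H_{AB}$,*
$$
\big\|\rho^{(k)}(\Phi)-\rho^{(k)}(\Psi)\big\|_1\le2\sqrt k\,\|\Phi-\Psi\|.
$$

*Proof.* Let $q_z$ and $p_z$ be the weights of $\Phi$ and $\Psi$. Change the phase of each $\Psi_z$ so that $c_z=\langle\Phi_z|\Psi_z\rangle\in[0,1]$. This preserves $\rho^{(k)}(\Psi)$ and does not increase $\|\Phi-\Psi\|$. The two moments are the partial traces over $B$ of the pure states
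$$
\Phi'=\sum_z\sqrt{q_z}\,|\Phi_z\rangle^{\otimes k}|z\rangle,\qquad
\Psi'=\sum_z\sqrt{p_z}\,|\Psi_z\rangle^{\otimes k}|z\rangle .
$$
Since $1-c^k\le k(1-c)$ on $[0,1]$,
$$
\|\Phi'-\Psi'\|^2=\sum_z\Big[(\sqrt{q_z}-\sqrt{p_z})^2+2\sqrt{q_zp_z}\,(1-c_z^k)\Big]\le k\|\Phi-\Psi\|^2 .
$$
The projectors onto $\Phi'$ and $\Psi'$ differ by at most $2\|\Phi'-\Psi'\|$ in trace norm, and the partial trace does not increase this distance. $\square$

## Appendix B: The projected ensemble of a GUE Hamiltonian

**Lemma 8 (Coupling).** *If $V$ is conjugation invariant, it can be coupled to a Haar vector $\Psi$ so that*
$$
\mathbb E\|V\phi-\Psi\|^2\le2\,\mathbb E|\tau|^2+\frac4N .
$$

*Proof.* Put $a=\langle\phi|V|\phi\rangle$ and write
$$
V\phi=a\phi+\sqrt{1-|a|^2}\,\chi ,
$$
where $\chi$ is a unit vector orthogonal to $\phi$, chosen uniformly at random if $|a|=1$. For every unitary $W$ fixing $\phi$, the vector $WV\phi=(WVW^\dagger)\phi$ has the same law as $V\phi$. Hence $\chi$ is uniform on the unit sphere of $\phi^\perp$.

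Let $u$ be an independent Haar vector and put $b=\langle\phi|u\rangle$. The direction of the component of $u$ in $\phi^\perp$ is uniform and independent of $b$. Replacing it by $\chi$ therefore gives another Haar vector,
$$
\Psi=b\phi+\sqrt{1-|b|^2}\,\chi .
$$
The variable $b$ is independent of $a$, with $\mathbb E\,b=0$ and $\mathbb E|b|^2=1/N$. Thus
$$
\mathbb E\|V\phi-\Psi\|^2=2-2\,\mathbb E\sqrt{(1-|a|^2)(1-|b|^2)}\le2\,\mathbb E|a|^2+\frac2N ,
$$
where we used $\sqrt{(1-x)(1-y)}\ge1-x-y$ for $x,y\in[0,1]$.

By conjugation invariance, $a$ has the law of $\langle u|V|u\rangle$. Since $\mathbb E\,|u\rangle\langle u|^{\otimes2}=(I+\mathrm{SWAP})/(N(N+1))$,
$$
\mathbb E|a|^2=\frac{\mathbb E|\operatorname{tr}V|^2+N}{N(N+1)}\le\mathbb E|\tau|^2+\frac1N.\qquad\square
$$

*Proof of Theorems 4(1) and 3.* Take $\Psi$ from Lemma 8. Lemma 7 gives
$$
\delta_k(V\phi)\le2\sqrt k\,\|V\phi-\Psi\|+\delta_k(\Psi).
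$$
Square this, average, and apply Lemmas 8 and 6:
$$
\mathbb E\,\delta_k(V\phi)^2\le8k\Big(2\,\mathbb E|\tau|^2+\frac4N\Big)+\frac{4s}{N_B}\le16k\,\mathbb E|\tau|^2+\frac{20s}{N_B}.
$$
The last step uses $k/N\le s/(2N_B)$. Since $|\tau|\le1$, convergence $\tau\to0$ in probability implies $\mathbb E|\tau|^2\to0$. This proves Theorem 4(1).

The unitary $V=e^{-iGt}$ is conjugation invariant because the GUE density is. Wigner's theorem [10, Chapter 2] states that, for bounded continuous $f$, the quantity $\operatorname{tr}f(G)/N$ converges in probability to the integral of $f$ against the semicircle law. In particular,
$$
\tau\longrightarrow\frac1{2\pi}\int_{-2}^2e^{-itx}\sqrt{4-x^2}\,dx=\frac{J_1(2t)}t . \tag{B1}
$$
At a zero of the right side, Theorem 4(1) gives Theorem 3. The first positive zero of $J_1$ is $3.8317\ldots$, which gives the stated time. $\square$

## Appendix C: Approximate $4$-design eigenbases

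*Proof of Proposition 5.* Let $U=PFC$. Here $P$ is a uniform permutation matrix, $F$ is a diagonal matrix of independent uniform signs, and $C$ is a uniform Clifford unitary, all independent. Theorem 3.1 of Ref. [11] states that $U$ is a unitary $r$-design with diamond-norm error $\mathcal O(r/\sqrt N)$. We take $r=4$.

Let $D$ be Pauli $Z$ on the first qubit, and let $\phi=|0\cdots0\rangle$. Then
$$
UDU^\dagger=(PF)\,(CDC^\dagger)\,(PF)^\dagger .
$$
The middle factor is a Pauli operator. So each of the three factors sends computational basis states to computational basis states, up to phase. The projected ensemble of $UDU^\dagger\phi$ therefore consists of one pure state, and $\delta_k=2(1-1/s)\ge1$. $\square$

For fixed $N_A$, $k$ and $\epsilon>0$, the design error falls below $\epsilon/N_A^{k+4}$ once $N_B$ is large. The example thus meets the hypotheses in Appendix D of Ref. [1].

## Appendix D: Finite $N$ for the GUE Hamiltonian

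We need a quantitative form of (B1) that is uniform in time. We obtain it from the standard oscillator description of the GUE and Daubechies' localization operator for a disk [12].

**Lemma 9.** *For $V=e^{-iGt}$ and every $t\ne0$, we have $\mathbb E|\tau|^2\le2\,(J_1(2t)/t)^2+3/N$.*

*Proof.* Let $h_0,h_1,\dots$ be the orthonormal Hermite functions, scaled so that $h_0^2$ is the standard normal density. Let $K$ be the projection onto $h_0,\dots,h_{N-1}$ in $L^2(\mathbb R)$. The eigenvalues of $\sqrt N\,G$ have one- and two-point correlation functions $K(x,x)$ and $K(x,x)K(y,y)-K(x,y)^2$ [10, Section 3.2]. If $M$ denotes multiplication by $e^{-itx/\sqrt N}$, it follows that
$$
\mathbb E|\operatorname{tr}V|^2=N+|\operatorname{tr}KM|^2-\|KMK\|_2^2\le N+|\operatorname{tr}KM|^2 . \tag{D1}
$$

Compare $K$ with a mixture of coherent states:
$$
K'=\frac1\pi\int_{|\beta|^2\le N}|\beta\rangle\langle\beta|\,d^2\beta,\qquad
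|\beta\rangle=e^{-|\beta|^2/2}\sum_{j\ge0}\frac{\beta^j}{\sqrt{j!}}\,h_j .
$$
In polar coordinates, one sees that $K'$ is diagonal in the Hermite basis. Its entries are $\int_0^Ne^{-y}y^j\,dy/j!=\Pr[L>j]$, where $L$ is Poisson with mean $N$. Hence
$$
\|K-K'\|_1=\sum_{j<N}\Pr[L\le j]+\sum_{j\ge N}\Pr[L>j]=\mathbb E|L-N|\le\sqrt N .
$$

In the state $|\beta\rangle$, the position $x$ is normal with mean $2\operatorname{Re}\beta$ and variance $1$. For $\beta$ uniform in the disk, $2\operatorname{Re}\beta/\sqrt N$ follows the semicircle law. The integral in (B1) then gives
$$
\operatorname{tr}K'M=Ne^{-t^2/(2N)}\,\frac{J_1(2t)}t .
$$
As $M$ is unitary, $|\operatorname{tr}KM|\le N|J_1(2t)/t|+\sqrt N$. Substitute this into (D1) and divide by $N^2$. $\square$

*Proof of Theorem 4(2) and (3).* Insert Lemma 9 into Theorem 4(1) and use $48k/N\le24s/N_B$. This gives the displayed bound in part 2. At a Bessel zero with $N_B>N_A^{k+3}$, that bound is at most $44/N_A^3$. Markov's inequality for $\delta_k^2$ gives the probability statement.

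At a Bessel zero, Lemmas 8 and 9 give $\mathbb E\|V\phi-\Psi\|^2\le10/N$. Apply Lemma 7 with the whole system left unmeasured, and average. The $k$-th moments of the ensembles $V\phi$ and $\Psi$ then differ by at most $2\sqrt{10k/N}$ in trace norm, which is part 3. $\square$

At a Bessel zero and for fixed $N_A$, the bound $44s\,2^{-n_B}$ is summable in $n_B$. So $\delta_k\to0$ almost surely, for all $k$ at once, under any joint law of the matrices of different sizes. By the Stone–Weierstrass theorem, the projected ensemble then converges weakly to the Haar measure on pure states. In particular, its frame potentials converge at every positive real order, which covers the non-integer orders in Appendix C of Ref. [1].

## Appendix E: Projecting a $2k$-design

Define the rescaled frame potential
$$
Q(\Phi)=sN_B^{2k-2}\sum_{z,w}q_z^kq_w^k\,|\langle\Phi_z|\Phi_w\rangle|^{2k}.
$$
The Welch bound [13] and convexity give $Q\ge1$. The next lemma shows that near-equality forces a projected design.

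**Lemma 10.** *Every unit vector $\Phi$ satisfies $\delta_k(\Phi)^2\le4\ln Q(\Phi)$.*

*Proof.* Put
$$
X=\sum_zq_z^{1/2}|\Phi_z\rangle^{\otimes k}\langle z|,\qquad Y=\sum_zq_z^{k/2}|\Phi_z\rangle^{\otimes k}\langle z| .
$$
Then $XX^\dagger=\rho^{(k)}(\Phi)$, $\|X\|_2=1$, and $Q=sN_B^{2k-2}\|Y\|_4^4$. Convexity, followed by two applications of Hölder's inequality, gives
$$
N_B^{-(k-1)/2}\le\sum_zq_z^{(k+1)/2}=\operatorname{tr}Y^\dagger X\le\|Y\|_4\|X\|_{4/3}\le\|Y\|_4\|X\|_1^{1/2}\|X\|_2^{1/2}.
$$
Taking fourth powers yields $\|X\|_1^2/s\ge1/Q$.

Since $\rho^{(k)}_{\rm Haar}$ is maximally mixed on the symmetric subspace, $\|X\|_1^2/s$ is the fidelity $f=\|\sqrt\rho\sqrt\sigma\|_1^2$ of $\rho=\rho^{(k)}(\Phi)$ and $\sigma=\rho^{(k)}_{\rm Haar}$. The Fuchs–van de Graaf inequality [14] states that $\|\rho-\sigma\|_1^2\le4(1-f)$. Hence $\delta_k^2\le4(1-1/Q)\le4\ln Q$. $\square$

*Proof of Theorem 2.* First let $\Phi$ be Haar random. For $z\ne w$, the overlap $|\langle\Phi_z|\Phi_w\rangle|^{2k}$ has mean $1/s$ and is independent of $q$. For all $z$ and $w$, Cauchy–Schwarz and (A1) give
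$$
\mathbb E\,q_z^kq_w^k\le\mathbb E\,q_z^{2k}\le N_B^{-2k}e^{2k^2/N_A}.
$$
Summing the off-diagonal and diagonal terms gives $\mathbb E_{\rm Haar}\,Q\le(1+s/N_B)\,e^{2k^2/N_A}$.

Next, the double sum in $Q$ is the expectation of $S\otimes\Pi\otimes\Pi$ in the state $\Phi^{\otimes2k}$. Here $S$ swaps the first $k$ copies of $A$ with the last $k$, and $\Pi=\sum_z|z\rangle\langle z|^{\otimes k}$ acts on $k$ copies of $B$. This observable has operator norm $1$. For an $\varepsilon'$-approximate $2k$-design we therefore have
$$
\mathbb E\,Q\le\mathbb E_{\rm Haar}\,Q+sN_B^{2k-2}\varepsilon'\le\exp\Big(\frac{2k^2}{N_A}+\frac s{N_B}+sN_B^{2k-2}\varepsilon'\Big).
$$
Lemma 10 and Jensen's inequality give $\mathbb E\,\delta_k^2\le4\ln\mathbb E\,Q$, which proves the first claim.

Under the additional hypotheses, $s/N_B<1/N_A$ and $sN_B^{2k-2}\varepsilon'=\mathcal O(1/N_A)$. Thus $\mathbb E\,\delta_k^2=\mathcal O(k^2/N_A)$, uniformly in $k$. Markov's inequality for $\delta_k^2$ completes the proof. $\square$

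## Appendix F: Proof of Theorem 1

We first choose a $(k-1)$-design $\nu$ on $\mathcal H_A$ that is not a $k$-design. Put $g(\psi)=(\langle0|\psi\rangle\langle\psi|1\rangle)^k$, and give $\nu$ the density $1+\operatorname{Re}g$ relative to Haar measure. Since $|g|\le1$ and $g$ has Haar mean zero, $\nu$ is a probability measure. It is invariant under a global phase.

Say that a monomial has degree $(j,l)$ if it has degree $j$ in the coordinates of $\psi$ and degree $l$ in their conjugates. Multiplying the coordinate $\langle0|\psi\rangle$ by $e^{i\theta}$ preserves Haar measure and multiplies $g$ by $e^{ik\theta}$. It multiplies a monomial of degree $(j,j)$ by $e^{im\theta}$, for some $|m|\le j$. For $j<k$, such a monomial is thus orthogonal to $g$ and $\bar g$, so $\nu$ is a $(k-1)$-design. On the other hand, $\mathbb E_\nu\,\bar g=\frac12\mathbb E_{\rm Haar}|g|^2>0$. Hence
$$
\varepsilon:=\tfrac12\big\|\rho_\nu^{(k)}-\rho_{\rm Haar}^{(k)}\big\|_1>0 .
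$$

Build $\Psi$ from $\nu$ as in Lemma 6. Let $U$ be an independent Haar unitary on $\mathcal H_A$, and set $\Phi=(U\otimes I)\Psi$.

*The global moments.* An entry of $|\Phi\rangle\langle\Phi|^{\otimes(2k-1)}$ is a function of $q$ times a product $\prod_zm_z(U\Psi_z)$. Here $m_z$ is a monomial of degree $(j_z,l_z)$, and $\sum_zj_z=2k-1$. The weights have the Haar law and are independent of the product. By Appendix A, it therefore suffices to show that the product has mean $\prod_z\mathbb E_{\rm Haar}\,m_z$.

Given $U$, the factors are independent. If some $j_z\ne l_z$, both sides vanish by phase invariance. Otherwise, every factor with $j_z<k$ has its Haar mean for every $U$, because a rotated $(k-1)$-design is again a $(k-1)$-design. At most one factor has $j_z\ge k$, and averaging over $U$ gives that factor its Haar mean too. So $\Phi$ is an exact $(2k-1)$-design.

*The projected moment.* Unitary invariance of the Haar moment gives $\delta_k(\Phi)=\delta_k(\Psi)$. By the triangle inequality,
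$$
\delta_k(\Phi)\ge2\varepsilon-\big\|\rho^{(k)}(\Psi)-\rho_\nu^{(k)}\big\|_1 .
$$
By Lemma 6 and Markov's inequality, the last norm exceeds $\varepsilon$ with probability at most $2s/(\varepsilon^2N_B)$. $\square$
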